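\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\newcommand{\Exp}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}

\begin{document}

\begin{flushleft}
{\Large\bf Subthreshold moments of feedforward neuronal populations with instantaneous synapses: a proof by random overwriting}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

The membrane voltages of cortical neurons undergo large, correlated, and skewed fluctuations. To relate these fluctuations to input synchrony, Becker, Baccelli, and Taillefumier computed all the stationary mixed voltage moments of a finite feedforward population of conductance-based neurons, assuming instantaneous synapses, constant external currents, and compound Poisson input. They use Palm calculus to obtain the moments about the resting potentials, and then a long combinatorial calculation to center them. Here we give a short, elementary proof under the same assumptions. We represent each voltage as the conditional mean of a variable that stays constant until it is overwritten at random. The joint state of these variables is read from an independent and identically distributed list of events. Conditioning on the first entry of that list gives one recursion for the moments of every order about every center. The shifted moments, the centered moments, and the compact formulas for the covariance and the third moment all follow by choosing the center.

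\section*{Author summary}

Exact formulas show how synchronous inputs shape the voltage of an idealized neuron. Some of the known formulas are much simpler than their derivation, and we ask why. The answer is that a conductance always replaces the voltage by a weighted average of its current value and a target value. On average, this is the same as tossing a biased coin and then either keeping the current value or jumping to the target. After this substitution, only the most recent jump matters. For feedforward neurons with instantaneous synapses and Poissonian input events, the moment formulas then amount to a list of the ways in which the most recent event can occur.

\section*{Introduction}

Subthreshold voltage fluctuations carry information about the synaptic input that a neuron receives, including its degree of synchrony. Extracting this information requires formulas for the voltage statistics of biophysical models. For conductance-based neurons driven by shot noise, the difficulty is that the noise multiplies the voltage. Single neurons have been treated by master equations~\cite{RG} and by integral formulas for filtered Poisson processes~\cite{BD,Privault}. For synchronous inputs, Becker et al.~\cite{Becker} introduced the all-or-none-conductance-based (AONCB) model and found its stationary mean and variance in the limit of instantaneous synapses.

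Becker, Baccelli, and Taillefumier~\cite{BBT} extended this result to mixed moments of any order, for any finite feedforward population and any joint distribution of synaptic jumps. These exact formulas are the main mathematical result of~\cite{BBT}, and they underlie its approximations and its comparisons with recordings. Their derivation has two stages. First, the principle that Poisson arrivals see time averages (PASTA) and the invariance of the Palm distribution give a triangular system for the moments about the resting potentials. Second, this system is converted into one for the centered moments. The conversion and its simplification occupy three appendices of nested sums over subsets, at the end of which most terms cancel at orders two and three.

Here we prove the same formulas, in the same generality, with neither stage. Technically, we attach to each neuron a \emph{tracer}, a variable that is randomly overwritten by the leak and by the synapses, and whose mean given the input is the voltage. Treating the leak as one more stream of events has two effects. Nothing evolves between events, so their times can be forgotten and only their order retained. Moreover, the resting potential becomes one written value among others, so moments can be taken about the mean from the start. The proof then consists of one lemma, which also constructs the stationary voltage, and one use of the law of total expectation.

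The ingredients have classical sources. Building a process from Poisson clocks and reading it backward is the graphical method of Harris~\cite{Harris}. Computing the moments of a random average from conditionally independent samples is standard for random weighted means~\cite{Pitman}, and a related device is used for diffusion in a switching environment~\cite{Lawley}. The closest precedent is the theory of regenerative compositions of Gnedin and Pitman~\cite{GP}, whose Example~2 conditions on the first round of a coin-tossing game and whose Example~5 adds a drift. Our contribution is to recognize this structure in a heterogeneous population of AONCB neurons and to reduce the moment analysis of~\cite{BBT} to it. No result of these works is used in the proof.

\section*{Methods}

\subsection*{Feedforward populations with instantaneous synapses}

We use the model for which the exact results of~\cite{BBT} are stated. Each neuron $a$ of a finite set $A$ has a time constant $0<\tau_a<\infty$ and a constant resting potential $L_a$, written $I_a/G_a$ in~\cite{BBT}. The synaptic reversal potentials are $V_\ii<0<V_\ee$. Synaptic events occur at the points $T_n$ of a Poisson process on $\mathbb{R}$ with rate $0<b<\infty$. They carry jumps that are independent of the times and are independent and identically distributed (i.i.d.) copies of a nonnegative vector $(W_{\ee,a},W_{\ii,a})_{a\in A}$. The law of this vector encodes synchrony and is arbitrary. We write $Z$ for the whole input, times and jumps included, and set
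\[
Y_a=e^{-(W_{\ee,a}+W_{\ii,a})}\,,\qquad
R_a=\frac{W_{\ee,a}V_\ee+W_{\ii,a}V_\ii}{W_{\ee,a}+W_{\ii,a}}\in[V_\ii,V_\ee]\,,
\]
with $R_a=0$ when the denominator vanishes. The values at event $n$ are denoted by $Y_{a,n}$ and $R_{a,n}$. The voltage relaxes between events and follows the Marcus rule at events:
\begin{align}
V_a(t)&=e^{-(t-s)/\tau_a}\,V_a(s)+\big(1-e^{-(t-s)/\tau_a}\big)L_a
\qquad\text{if $(s,t]$ contains no $T_n$,}\label{eq:leak}\\
V_a(T_n)&=Y_{a,n}\,V_a(T_n^-)+(1-Y_{a,n})R_{a,n}\,.\label{eq:jump}
\end{align}

For a given input, the distance between two solutions at time $t$ is at most $e^{-(t-s)/\tau_a}$ times their distance at time $s<t$. Hence at most one solution is bounded on $\mathbb{R}$, and such a solution is the limit of those started from any fixed value at time $s\to-\infty$. This is the \emph{stationary voltage}, denoted by $V_a$ from now on. The lemma below shows that it exists. By uniqueness, shifting the input shifts $V=(V_a)_{a\in A}$, so the law of $V(t)$ does not depend on $t$.

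Moments with repeated indices need no separate treatment. If a neuron appears several times in a product, we add to $A$ copies of it with the same parameters and the same jumps, hence the same voltage. The enlarged population is again of the above type. It therefore suffices to consider products over \emph{sets} $B\subseteq A$.

\subsection*{Tracer principle}

The weights in Eqs.~\eqref{eq:leak} and~\eqref{eq:jump} can be read as probabilities. Give each neuron $a$, including each copy, a Poisson \emph{leak clock} of rate $1/\tau_a$ and uniform variables $U_{a,n}$ on $[0,1]$, all independent of one another and of $Z$. The tracer $\xi_a$ is overwritten
\begin{itemize}
\item with $L_a$ at each tick of its leak clock;
\item with $R_{a,n}$ at time $T_n$ if $U_{a,n}>Y_{a,n}$.
\end{itemize}
We let $\xi_a(t)$ be the last value written at or before time $t$. Almost surely this is defined for all $t$, since the clock has ticked arbitrarily far in the past.

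\begin{lemma}
The stationary voltage exists and equals $V_a(t)=\Exp{\xi_a(t)\mid Z}$. For every $B\subseteq A$ and all constants $z_a$,
\begin{equation}\label{eq:tracer}
\Exp{\prod_{a\in B}\big(V_a(0)-z_a\big)}=\Exp{\prod_{a\in B}\big(\xi_a(0)-z_a\big)}\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $Z$. Over an interval $(s,t]$ with no synaptic event, the tracer is left untouched with probability $e^{-(t-s)/\tau_a}$ and otherwise ends at $L_a$. At $T_n$, it is left untouched with probability $Y_{a,n}$ and otherwise becomes $R_{a,n}$. In both cases the choice is independent of the previous value. As the tracer is bounded, its mean is thus a bounded solution of Eqs.~\eqref{eq:leak} and~\eqref{eq:jump}. The tracers are independent given $Z$, so the conditional mean of $\prod_{a\in B}(\xi_a(0)-z_a)$ is $\prod_{a\in B}(V_a(0)-z_a)$. Averaging over $Z$ gives \eref{eq:tracer}.
\end{proof}

The only other fact we need is the superposition property of Poisson processes~\cite{Kingman}. Merge finitely many independent Poisson processes with constant rates $\lambda_j$, each carrying i.i.d.\ marks, and list the points before time $0$ from latest to earliest. Then the pairs (process of origin, mark) are i.i.d. Each comes from process $j$ with probability $\lambda_j/\sum_k\lambda_k$, and its mark then has the mark distribution of process $j$.

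\section*{Results}

\subsection*{Voltage moments of arbitrary order}

For a center $z\in\mathbb{R}^A$ and a set $B\subseteq A$, define
\[
M^z_B=\Exp{\prod_{a\in B}\big(V_a(0)-z_a\big)}\,,\qquad
Y_B=\prod_{a\in B}Y_a\,,\qquad
D^z_B=\prod_{a\in B}(1-Y_a)(R_a-z_a)\,,
\]
where empty products equal one. As in~\cite{BBT}, let
\[
\alpha_B=\sum_{a\in B}\frac{1}{b\tau_a}+\Exp{1-Y_B}\,,
\]
which is positive for nonempty $B$. Two centers are of special interest. The resting potentials $z=L$ give the shifted moments $\mu_B=M^L_B$. The means $m_a=\Exp{V_a(0)}$ give the centered moments $M_B=M^m_B$, for which we also write $D_B=D^m_B$. We omit the braces around explicit sets of indices.

\begin{theorem}
Consider a finite population obeying Eqs.~\eqref{eq:leak} and~\eqref{eq:jump}, driven by Poisson events of rate $b$ with i.i.d.\ nonnegative jumps of arbitrary joint law. For every center $z$ and every nonempty $B\subseteq A$, the stationary moments satisfy
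\begin{equation}\label{eq:main}
\alpha_B\,M^z_B=\sum_{C\subsetneq B}\Exp{Y_C\,D^z_{B\setminus C}}M^z_C
+\sum_{a\in B}\frac{L_a-z_a}{b\tau_a}\,M^z_{B\setminus a}\,.
\end{equation}
In particular, with $\gamma_{B,C}=\mathbb{E}\big[Y_C\,D^L_{B\setminus C}\big]$, the shifted moments are given by
\begin{equation}\label{eq:shifted}
\alpha_B\,\mu_B=\sum_{C\subsetneq B}\gamma_{B,C}\,\mu_C\,,\qquad
\mu_B=\sum_{r=1}^{|B|}\ \sum_{\varnothing=B_0\subsetneq\dots\subsetneq B_r=B}\ \prod_{k=1}^r\frac{\gamma_{B_k,B_{k-1}}}{\alpha_{B_k}}\,,
\end{equation}
and the centered moments by
\begin{equation}\label{eq:centered}
\alpha_B\,M_B=\sum_{\substack{C\subseteq B\\ |B\setminus C|\geq2}}\Exp{Y_C\,D_{B\setminus C}}M_C
+\sum_{a\in B}\Exp{(Y_{B\setminus a}-1)D_a}M_{B\setminus a}\,.
\end{equation}
\end{theorem}

The proof is in S1 Appendix. \eref{eq:shifted} is the general moment formula of~\cite{BBT}. \eref{eq:centered} gives at every order the compact form that is reached there at orders two and three. We do not need the longer centered recursion of~\cite{BBT}, but we recover it in S3 Appendix for completeness.

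\subsection*{Voltage mean and covariance}

Taking $B=\{a\}$ and $z=0$ in \eref{eq:main} gives the mean
\begin{equation}\label{eq:mean}
m_a=\frac{L_a/\tau_a+b\,\Exp{(1-Y_a)R_a}}{1/\tau_a+b\,\Exp{1-Y_a}}\,.
\end{equation}
Since $M_\varnothing=1$ and $M_a=0$, a single term of \eref{eq:centered} remains for $B=\{1,2\}$. The covariance is therefore
\begin{equation}\label{eq:cov}
M_{12}=\frac{b\,\Exp{(1-Y_1)(R_1-m_1)\,(1-Y_2)(R_2-m_2)}}{1/\tau_1+1/\tau_2+b\,\Exp{1-Y_1Y_2}}\,.
\end{equation}
The denominator is the rate at which at least one of the two tracers is overwritten. The numerator comes from the events that overwrite both at once.

\subsection*{Voltage skewness}

For $B=\{1,2,3\}$, \eref{eq:centered} reads
\begin{align*}
\alpha_{123}\,M_{123}={}&\Exp{D_1D_2D_3}+\Exp{(Y_1Y_2-1)D_3}M_{12}\\
&+\Exp{(Y_1Y_3-1)D_2}M_{13}+\Exp{(Y_2Y_3-1)D_1}M_{23}\,.
\end{align*}
For copies of a single neuron, \eref{eq:cov} gives the variance $M_{V,V}$, and the last identity becomes
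\begin{equation}\label{eq:third}
M_{V,V,V}=\frac{\Exp{(1-Y)^3(R-m)^3}+3M_{V,V}\,\Exp{(Y^2-1)(1-Y)(R-m)}}{3/(b\tau)+\Exp{1-Y^3}}\,.
\end{equation}
This determines the skewness $M_{V,V,V}/M_{V,V}^{3/2}$ whenever the variance is nonzero.

\section*{Discussion}

\subsection*{Comparison with other derivations}

The derivation in~\cite{BBT} follows the voltage from one synaptic event to the next. It needs Palm calculus to pass between event times and a fixed time, and it integrates over the waiting time. The waiting time factors out of the product when voltages are measured from rest, which is why centering is a separate calculation there. Tracers do not move between events, so none of these steps arises. Centering reduces to \eref{eq:balance} below, which is the one-neuron case of the recursion itself.

Another route to \eref{eq:main} is to apply the infinitesimal generator of $V$ to the polynomial $\prod_{a\in B}(v_a-z_a)$. Calculations of this kind are standard for polynomial processes~\cite{CKT} and generalized Ornstein--Uhlenbeck processes~\cite{BDS}. That route also leaves the center free, and its formal part is short. To make it a proof, one constructs the stationary process, identifies the generator, and shows that it has zero stationary mean on polynomials, by Dynkin's formula or a small-time expansion. The tracer argument uses no derivative, martingale, or error estimate, and it obtains the stationary process along the way.

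\subsection*{Interpretation of the moment formulas}

Read backward from time $0$, the set of tracers whose values are still unknown shrinks from $B$ to $\varnothing$. It leaves a nonempty state $C$ at rate $b\alpha_C$, which explains the chains of subsets and the denominators in \eref{eq:shifted}. For $n$ copies of one neuron, the sizes of the successively revealed groups form a regenerative composition, and $b\alpha_B$ is the Laplace exponent $\Phi(n)$ of~\cite[Theorem~5.2]{GP}.

This connection provides an independent check. For a neuron receiving excitation alone, the center $z=V_\ee$ annihilates the first sum in \eref{eq:main}, so that
\[
\Exp{(V_\ee-V)^n}=(V_\ee-L)^n\prod_{k=1}^n\frac{k}{k+b\tau\,\Exp{1-e^{-kW_\ee}}}\,.
\]
This is the known moment formula for exponential functionals of subordinators, due to Carmona, Petit, and Yor; see~\cite[Corollary~5.8]{GP}.

\subsection*{Scope and limitations}

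Like the exact analysis of~\cite{BBT}, ours takes Eqs.~\eqref{eq:leak} and~\eqref{eq:jump} as the model. It requires an input that does not depend on the voltages and an i.i.d.\ list of events. It therefore does not cover recurrent networks, synapses of finite duration, or jittered synchrony. The small-weight approximations and the physiological conclusions of~\cite{BBT} are applications of the exact formulas, and we do not reassess them.

\section*{Supporting information}

\paragraph*{S1 Appendix.}
{\bf Proof of the theorem.}
Merge the synaptic events with the leak clocks of the neurons in $B$. The total rate is $\Lambda=b+\sum_{a\in B}1/\tau_a$. List the events before time $0$ from latest to earliest as $\omega_1,\omega_2,\dots$, recording the origin of each and, for a synaptic event, its jumps and uniform variables. By superposition, this list is i.i.d.

For $a\in B$, $\xi_a(0)$ is the value written by the first entry of the list that overwrites tracer $a$. Let $\xi'_a$ be read in the same way from $\omega_2,\omega_3,\dots$. Then $(\xi'_a)_{a\in B}$ is independent of $\omega_1$ and has the same law as $(\xi_a(0))_{a\in B}$. By \eref{eq:tracer}, $\prod_{a\in C}(\xi'_a-z_a)$ thus has mean $M^z_C$ for every $C\subseteq B$. Also, $\xi_a(0)=\xi'_a$ unless $\omega_1$ overwrites tracer $a$. There are two cases.
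\begin{itemize}
\item With probability $1/(\Lambda\tau_a)$, $\omega_1$ is a tick of clock $a$. It writes $L_a$ on tracer $a$ and spares the others.
\item With probability $b/\Lambda$, $\omega_1$ is synaptic. Given its jumps, it spares exactly the tracers in $C\subseteq B$ with probability $Y_C\prod_{a\in B\setminus C}(1-Y_a)$, and it then writes $R_a$ on each $a\in B\setminus C$.
\end{itemize}
Conditioning the right-hand side of \eref{eq:tracer} on $\omega_1$ therefore gives
\[
\Lambda\,M^z_B=\sum_{a\in B}\frac{L_a-z_a}{\tau_a}\,M^z_{B\setminus a}
+b\sum_{C\subseteq B}\Exp{Y_C\,D^z_{B\setminus C}}M^z_C\,.
\]
Move the term $C=B$ to the left and divide by $b$. As $\Lambda-b\,\Exp{Y_B}=b\alpha_B$, this is \eref{eq:main}.

For $z=L$, the second sum in \eref{eq:main} vanishes. This leaves the recursion in \eref{eq:shifted}, and iterating it down to $\mu_\varnothing=1$ gives the sum over chains. For $z=m$ and $B=\{a\}$, the left-hand side of \eref{eq:main} vanishes, so that
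\begin{equation}\label{eq:balance}
\frac{L_a-m_a}{b\tau_a}=-\Exp{D_a}\,.
\end{equation}
Substituting this into \eref{eq:main} with $z=m$ and collecting the terms in $M_{B\setminus a}$ gives \eref{eq:centered}. \qed

\medskip
The proof is now complete. The next two appendices only rewrite the results in the other forms used in~\cite{BBT}.

\paragraph*{S2 Appendix.}
{\bf Event rates and rate coefficients.}
Call a synaptic event \emph{active for $B$} if $W_{\ee,a}+W_{\ii,a}>0$ for some $a\in B$, and let $b_B$ be the rate of such events. After multiplication by $b$, the input enters \eref{eq:main} only through coefficients $b\,\Exp{X}$, where $X=1-Y_B$ or $X=Y_CD^z_{B\setminus C}$ with $C\subsetneq B$. These variables vanish on inactive events, so $b\,\Exp{X}=b_B\,\Exp{X\mid\text{active for }B}$ whenever $b_B>0$. The formulas may thus be written with the rates $b_1$, $b_{12}$, and so on, and the corresponding jump laws.

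For $\sigma,\sigma'\in\{\ee,\ii\}$, let $P_{\sigma,a}=(1-Y_a)W_{\sigma,a}/(W_{\ee,a}+W_{\ii,a})$, with $0/0=0$, and set $c_{\sigma,a}=b\,\Exp{P_{\sigma,a}}$ and $c_{\sigma\sigma',12}=b\,\Exp{P_{\sigma,1}P_{\sigma',2}}$. We have
\[
1-Y_a=\sum_\sigma P_{\sigma,a}\,,\qquad D^z_a=\sum_\sigma P_{\sigma,a}(V_\sigma-z_a)\,,
\]
and $1-Y_1Y_2=(1-Y_1)+(1-Y_2)-(1-Y_1)(1-Y_2)$. Eqs.~\eqref{eq:mean} and~\eqref{eq:cov} become
\begin{align*}
m_a&=\frac{L_a/\tau_a+\sum_\sigma c_{\sigma,a}V_\sigma}{1/\tau_a+\sum_\sigma c_{\sigma,a}}\,,\\
M_{12}&=\frac{\sum_{\sigma,\sigma'}c_{\sigma\sigma',12}(V_\sigma-m_1)(V_{\sigma'}-m_2)}
{1/\tau_1+1/\tau_2+\sum_\sigma(c_{\sigma,1}+c_{\sigma,2})-\sum_{\sigma,\sigma'}c_{\sigma\sigma',12}}\,.
\end{align*}
In the main text of the arXiv version of~\cite{BBT}, the current term in this form of the mean carries an extra factor $1/b_1$, and the mean is subtracted twice from $R$ in the third moment. These are misprints: Eqs.~\eqref{eq:mean} and~\eqref{eq:third} agree with the appendices of that paper.

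\paragraph*{S3 Appendix.}
{\bf The original form of the centered recursion.}
Write $\pi_C=\prod_{a\in C}\mu_a$, where $\mu_a=m_a-L_a$. As in~\cite{BBT}, substituting the binomial expansion $\mu_H=\sum_{C\subseteq H}M_C\,\pi_{H\setminus C}$ on both sides of the recursion in \eref{eq:shifted} gives
\[
\alpha_B\,M_B=\sum_{C\subsetneq B}M_C\big(\Gamma_{B,C}-\alpha_B\,\pi_{B\setminus C}\big)\,,\qquad
\Gamma_{B,C}=\sum_{C\subseteq H\subsetneq B}\gamma_{B,H}\,\pi_{H\setminus C}\,.
\]
With the term $H=B$ restored, the last sum is the expansion of $\mathbb{E}\big[Y_C\prod_{a\in B\setminus C}(\mu_aY_a+D^L_a)\big]$. Since $\mu_aY_a+D^L_a=\mu_a+D_a$, we obtain
\[
\Gamma_{B,C}=\sum_{F\subseteq B\setminus C}\pi_{B\setminus(C\cup F)}\,\Exp{Y_C\,D_F}-\pi_{B\setminus C}\,\Exp{Y_B}\,.
\]
For $C=\varnothing$, \eref{eq:balance} shows that the terms with $|F|\leq1$ and the final term add up to $\alpha_B\pi_B$, so that
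\[
\Gamma_{B,\varnothing}=\alpha_B\,\pi_B+\sum_{F\subseteq B,\ |F|\geq2}\pi_{B\setminus F}\,\Exp{D_F}\,.
\]
These are the general identities of the S3 and S4 Appendices of~\cite{BBT}.

\end{document}
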